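# Smooth Convex Minimization with Fewer Function Values than Variables: Tight Bounds in $\ell_p$ Geometry

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many exact function values a randomized algorithm needs to minimize a convex function on $\mathbb R^d$ that is $L$-smooth in $\ell_q$ and has a minimizer of $\ell_p$ norm at most $R$. Matching bounds were known under Euclidean smoothness, at accuracies where order $d$ queries are unavoidable. We determine the complexity up to logarithmic factors for all $q\le2$ and all $p$, and for all $p=q$. This includes the regime in which far fewer than $d$ queries suffice. Let $\kappa=LR^2/\varepsilon$ exceed an absolute constant. For $p=q=1$ and $\kappa\le d^3$, the complexity is $\tilde\Theta(\sqrt{d\kappa})$, where the previous upper bound was $d\sqrt\kappa$. For $p=q\le2$ and $\kappa\le d^{2/p-1}$, there is a transition at $p=4/3$: the complexity is $\tilde\Theta(\sqrt d\,\kappa^{p/(4-2p)})$ below it and $\tilde\Theta(d^{2-2/p}\kappa)$ above it. One algorithm attains all these rates. It uses $O(\log d)$ random probes to sample a coordinate according to its squared partial derivative, and couples a step along that coordinate with a random-direction mirror step. The lower bounds in the sublinear regime follow from a reduction to adaptive sensing.

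## I. Introduction

Zeroth-order (ZO) methods minimize a function using only its values. They are used in learning problems where gradients are unavailable, such as black-box attacks and simulator tuning. Their cost relative to first-order methods has been studied since [1]. A gradient can be approximated from $d+1$ values, and in a large model even one such approximation may exceed the budget. We ask what accuracy can be guaranteed with a given number of values, particularly when that number is below $d$.

Most existing guarantees assume Euclidean smoothness. Let $L_q$ be the smoothness constant in $\ell_q$, and let $R_p$ bound the $\ell_p$ norm of a minimizer. Accelerated random search [2] uses $O(d\sqrt{L_2R_2^2/\varepsilon})$ queries. Accelerated coordinate descent [3] replaces $L_2$ by the smaller constant $L_1$. For $p\le2$, the two methods of [4] use $\tilde O(d^{3/2-1/p}\sqrt{L_2R_p^2/\varepsilon})$ and $\tilde O(d^{2-2/p}L_2R_p^2/\varepsilon)$ queries. When smoothness and radius are both measured in the same $\ell_p$ norm with $p\le2$, converting norms in these results gives only $d\sqrt{L_pR_p^2/\varepsilon}$. Weaker dependence on $d$ is known under further assumptions, such as sparse or compressible gradients [5], [6] or a decaying Hessian spectrum [7].

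Strong lower bounds for exact values are recent. The nonsmooth case was treated in [8], [9], and the deterministic smooth case in [10]. Dorn et al. [11] proved that $\Omega(d\min\{d,\sqrt{L_2R_2^2/\varepsilon}\})$ queries are necessary for randomized algorithms. They deduced that the accelerated method of [4] is optimal at high accuracy. They also transferred their bound to other smoothness norms, where they record a gap to the known upper bounds. The gap is large. For $p=q=1$ and $\kappa=L_1R_1^2/\varepsilon\le d$, the explicit estimates in [11, Sec. 3] are of order $\kappa$ up to logarithms, while the upper bound is $d\sqrt\kappa$. We show that neither is tight.

Our proofs use several earlier techniques. Sharma et al. [12] use random-direction probes to choose the coordinates along which to take finite differences, with Euclidean guarantees that are linear in $d$. Our sampler is a one-sided version of $\ell_2$ sampling [13], built from subsampling at geometric rates [14] and bit tests [15]. Acceleration is obtained by linear coupling [16], with a random-direction $\ell_1$ mirror step as in [4]. The lower bound uses a sparse vector in Gaussian noise, as in [17], and the coordinate-wise comparison of [18].

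### A. Our Contributions

- We give a descent step that uses $O(\log d)$ values and guarantees, in expectation, a $\tilde\Omega(1/\sqrt d)$ fraction of the decrease guaranteed by greedy coordinate descent. A uniformly random coordinate guarantees only a $1/d$ fraction.
- We build an accelerated method on this step. Its error bound holds for every splitting of the minimizer into parts measured in $\ell_1$, $\ell_{4/3}$ and $\ell_q$.
- We prove matching lower bounds in the sublinear regime, for adaptive randomized algorithms with unrestricted exact queries. At higher accuracy, our method matches the lower bound obtained from [11] for every pair $(p,q)$.

Section II states the problem. Section III presents the descent step, and Section IV the accelerated method. Section V gives the lower bounds and the resulting complexities, and Section VI concludes. The proofs are in the appendices.

## II. Preliminaries

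Let $d\ge2$ and $p,q\in[1,\infty]$, and let $q^*$ be the conjugate exponent of $q$. We consider the unconstrained problem $\min_{x\in\mathbb R^d}f(x)$ under two assumptions.

**Assumption 1** (*Convexity and smoothness*). The function $f$ is convex and differentiable, and $\|\nabla f(x)-\nabla f(y)\|_{q^*}\le L\|x-y\|_q$ for all $x,y$.

**Assumption 2** (*Bounded minimizer*). The function $f$ has a global minimizer $x^*$ with $\|x^*\|_p\le R$.

Neither the gradients nor the minimizer are assumed to be sparse.

**Query complexity.** An algorithm chooses queries and an output $\hat x$ anywhere in $\mathbb R^d$, as Borel functions of a random seed and the exact values already observed. Write $\delta(x)=f(x)-f(x^*)$. Let $N$ be the least query budget for which some algorithm achieves $\delta(\hat x)\le\varepsilon$ with probability at least $2/3$ for every admissible $f$. This is the model of [11].

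By rescaling, $N$ depends only on $d,p,q$ and $\kappa=LR^2/\varepsilon$. Unless stated otherwise, we take $L=R=1$ and $\varepsilon=1/\kappa$. We set
$$
\alpha=\tfrac1p,\quad \beta=\tfrac1q,\quad \ell=\lceil\log_2d\rceil,\quad \Lambda=d^{\max\{0,2\beta-1\}},\quad M=d^{\min\{1,2\beta\}},\quad \rho=\kappa Md^{-2\alpha}.
$$
The letters $c,C$ denote positive absolute constants. Tildes hide powers of $\log d$, whose exponents and coefficients may depend on $p,q$.

Assumption 1 gives the standard inequalities
$$
0\le f(y)-f(x)-\langle\nabla f(x),y-x\rangle\le\tfrac12\|y-x\|_q^2, \tag{1}
$$
$$
\|\nabla f(x)\|_2^2/\Lambda\le\|\nabla f(x)\|_{q^*}^2\le2\delta(x). \tag{2}
$$

**Finite differences.** Fix a tolerance $\omega>0$ and put $\mu=2\omega/d^2$. For $h\in\{-1,0,1\}^d$, define $D(x,h)=(f(x+\mu h)-f(x))/\mu$. By (1),
$$
|D(x,h)-\langle\nabla f(x),h\rangle|\le\omega. \tag{3}
$$

## III. Importance-Sampled Descent Step

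Fix $x$ and let $g=\nabla f(x)$. We want to favor coordinates with large $|g_i|$ without estimating $g$ itself.

**Coordinate sampler.** Label the coordinates by distinct strings in $\{0,1\}^\ell$.

1. Draw $j$ uniformly from $\{1,\dots,2\ell+7\}$.
2. Draw $\xi\in\{-1,0,1\}^d$ with independent entries. Each entry is a uniform sign with probability $2^{-j}$ and is zero otherwise.
3. For each bit $b\le\ell$, write $\xi=\xi^{b,0}+\xi^{b,1}$, where $\xi^{b,t}$ keeps the coordinates whose $b$-th bit is $t$.
4. Set the $b$-th output bit to $1$ if $|D(x,\xi^{b,1})|>|D(x,\xi^{b,0})|$, and to $0$ otherwise.

Let $I$ be the coordinate with the resulting label, or $I=1$ if there is none.

**Proposition III.1.** *With the convention $0/0=0$,*
$$
\mathbb E\,g_I^2\ge\frac{\|g\|_4^4}{(48\ell)^2\|g\|_2^2}-\omega^2 .
$$

*Proof.* See Appendix A.

**Descent step.** Let $h_1=e_I$. Let $h_2$ be a uniformly random basis vector if $q\le2$, and a uniformly random sign vector if $q>2$. The procedure $\mathrm{Descend}(x)$ evaluates $f$ at the two points
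$$
x-\frac{D(x,h_t)}{\|h_t\|_q^2}\,h_t,\qquad t=1,2,
$$
and returns the one with the smaller value.

**Proposition III.2.** *The point $y=\mathrm{Descend}(x)$ satisfies*
$$
f(x)-\mathbb Ef(y)\ge\frac{\|g\|_2^2}{4M}+\frac{\|g\|_4^4}{(96\ell)^2\|g\|_2^2}-\omega^2. \tag{4}
$$

*Proof.* See Appendix A.

The two terms in (4) complement each other. A large coordinate is hard to find only when the rest of $g$ has large Euclidean norm, and in that case the unweighted step makes progress. By the AM–GM inequality, their sum is at least $\|g\|_4^2/(96\ell\sqrt d)$. For comparison, the greedy coordinate guarantees a decrease of $\|g\|_\infty^2/2$. The exponent $4/3$ in our results is the conjugate of the exponent $4$ appearing here.

## IV. Accelerated ZO Method

Let
$$
\mathcal Z=[-1,1]^d,\qquad \psi(z)=\tfrac\ell2\|z\|_{1+1/\ell}^2,\qquad A_k=\tfrac{k(k+1)}4 .
$$

> **Algorithm 1.**
>
> **Input:** number of iterations $T\ge1$ and tolerance $\omega$.
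>
> Set $H=\min\{\Lambda T,M\}$, $\eta=1/(128H)$ and $y_0=z_1=0$. For $k=1,\dots,T$:
>
> 1. Set $x_k=(A_{k-1}y_{k-1}+kz_k)/(A_{k-1}+k)$.
> 2. Set $y_k=\mathrm{Descend}(x_k)$.
> 3. Draw $\sigma_k$ uniformly from $\{-1,1\}^d$ and set $\hat g_k=D(x_k,\sigma_k)\sigma_k$.
> 4. Set $z_{k+1}=\arg\min_{z\in\mathcal Z}\{\eta\sum_{j\le k}j\langle\hat g_j,z\rangle+\psi(z)\}$.
>
> **Output:** $y_T$.

Each iteration uses $2\ell+6\le8\ell$ function values.

**Technical challenges.** The decrease in (4) has two uses. It must pay for the variance of $\hat g_k$, and it must account for the part of $x^*$ whose $\ell_1$ norm is too large for the mirror step. In addition, acceleration is not optimal in every regime. We therefore let $A_k$ grow by $k/2$, although the gradient has weight $k$. The slack lets us use (2) as a second bound on the variance.

**Convergence analysis.** The following bound gives all our upper estimates.

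**Theorem IV.1.** *Suppose Assumptions 1 and 2 hold, and let $\Delta=\min\{\Lambda/T,M/T^2\}$. For every decomposition $x^*=u+v+w$ with $u\in\mathcal Z$,*
$$
\mathbb E\,\delta(y_T)\le256\,\ell\Delta\|u\|_1^2+576\,\ell\sqrt\Delta\,\|v\|_{4/3}^2+4\|w\|_q^2+4d\omega+2T\omega^2. \tag{5}
$$

*Proof.* See Appendix B.

The algorithm does not need to know the decomposition. The last two terms can be made arbitrarily small without additional queries.

## V. Query Complexity

**Hard instances.** In the sublinear regime we use the functions
$$
f_a(x)=\tfrac12(1-\langle a,x\rangle)_+^2+\tfrac12(\|x\|_2-1)_+^2, \tag{6}
$$
where $a$ is a sparse vector plus Gaussian noise. Each query reveals at most one linear measurement of $a$, and minimizing $f_a$ requires a unit vector correlated with $a$. The algorithm must therefore either locate part of the sparse vector or measure the noise in many directions. We choose the noise level so that both are expensive.

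**Proposition V.1.** *Let $q\le2$, $s\in[200,d/2]$, $\lambda\ge1$ and $K_0=s/\lambda^4$. If*
$$
\kappa\ge256\,s^{2\alpha-2\beta}+48\,s^{2\alpha-1}/\lambda^2, \tag{7}
$$
*then $N+1\ge(c/\ell)\min\{\Lambda K_0,\sqrt{dK_0}\}$.*

*Proof.* See Appendix C.

**Main results.** We first treat high accuracy. Here the upper bound is new, and the lower bound follows from [11].

**Theorem V.2.** *There is an absolute constant $C_0\ge1$ such that, for all $p,q\in[1,\infty]$ and $C_0\le\rho\le d^2$,*
$$
c\,d\sqrt\rho\le N\le C\ell^{3/2}d\sqrt\rho .
$$

*Proof.* See Appendix D.

For $\rho>d^2$, the complexity remains $d^2$ up to powers of $\log(d\rho)$, by monotonicity and [19].

To include the sublinear regime, define
$$
K(\kappa)=\max\Big\{\min\{\kappa n^{2-2\alpha},\ \kappa^2n^{3-4\alpha}\}\ :\ n\in[1,d],\ \ \kappa n^{2\beta-2\alpha}\ge1\Big\}, \tag{8}
$$
where $n$ is real and an empty maximum is zero. Put
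$$
\Phi(\kappa)=\min\big\{\Lambda K(\kappa),\ \sqrt{dK(\kappa)}\big\}.
$$
The variable $n$ represents the support size of a minimizer with equal nonzero entries. The constraint in (8) says that such a minimizer is not negligible in $\ell_q$. Both $K$ and $\Phi$ are nondecreasing.

**Theorem V.3.** *For all $q\in[1,2]$, $p\in[1,\infty]$ and $\rho\le d^2$,*
$$
\frac c\ell\,\Phi(c\kappa)-1\le N\le C\ell^3\big(1+\Phi(C\ell^2\kappa)\big).
$$
*In particular, $N=\tilde\Theta(\Phi(\kappa))$ whenever $\kappa$ exceeds an absolute constant.*

*Proof.* See Appendix D.

Table I lists the main special cases.

**Table I.** Query complexity up to logarithmic factors, for $\kappa$ above an absolute constant. Earlier bounds come from [2]–[4] by norm conversion, except for $d\kappa^{p/(p+2)}$, which comes from [20] with finite-difference gradients.

| Geometry | Range of $\kappa$ | Earlier upper bound | This paper (tight) |
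|---|---|---|---|
| $p=q=1$ | $\kappa\le d^3$ | $d\sqrt\kappa$ | $\sqrt{d\kappa}$ |
| $1\le p=q\le\frac43$ | $\kappa\le d^{2/p-1}$ | $d\sqrt\kappa$ | $\sqrt d\,\kappa^{p/(4-2p)}$ |
| $\frac43\le p=q<2$ | $\kappa\le d^{2/p-1}$ | $d\sqrt\kappa$ | $d^{2-2/p}\kappa$ |
| $1\le p=q\le2$ | $d^{2/p-1}\le\kappa\le d^{2/p+1}$ | $d\sqrt\kappa$ | $d^{3/2-1/p}\sqrt\kappa$ |
| $2<p=q\le\infty$ | $\kappa\le d^2$ | $\min\{d^{3/2-1/p}\sqrt\kappa,\ d\kappa^{p/(p+2)}\}$ | $d\sqrt\kappa$ |
| $p<q=2$ | $\kappa\le d^{2/p-1}$ | $d^{2-2/p}\kappa$ | $\kappa^{p/(2-p)}$ |

For $q\le2$ and $\kappa\ge1$, formula (8) has three regimes.

*1) Regime 1: $\rho\ge1$.* Here $K=d\rho$ and $\Phi=d\sqrt\rho$. The $\ell_1$ term in (5) suffices.

*2) Regime 2: $\rho<1$ and $p\le4/3$.* Here $K=\kappa^{p/(2-p)}$, and the hardest minimizers have about $K$ nonzero entries. For $p=q=4/3$ and constant $\kappa$, the $\ell_1$ term alone would give $d^{3/4}$ queries. Importance sampling lowers this to the optimal order $\sqrt d$.

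*3) Regime 3: $\rho<1$ and $4/3\le p<2$.* Here $K=\kappa^2\bar n^{3-4\alpha}$, where $\bar n=d$ if $p\ge q$, and $\bar n=\min\{d,\kappa^{1/(2\alpha-2\beta)}\}$ otherwise. The hardest minimizers are as dense as (8) allows.

**The role of randomization.** For $p=q$ and $\kappa>2$, every deterministic algorithm needs at least $d-1$ queries. To see this, answer $1/2$ to each of at most $d-2$ queries. Then choose $a$ with $\|a\|_{p^*}=1$ orthogonal to the queries and the output. The admissible function $\frac12(1-\langle a,x\rangle)^2$ agrees with the answers, and the output has error $1/2$. Randomization thus gives a nearly quadratic saving at constant accuracy when $p=q\le4/3$.

## VI. Conclusion

We determined, up to logarithmic factors, the randomized exact-value complexity of unconstrained smooth convex minimization for all $p=q$ and for all $q\le2$. At high accuracy we determined it for every pair $(p,q)$. One method, which combines importance-sampled coordinate steps with random-direction mirror steps, attains all of these rates. We leave open the exact logarithmic factors and the low-accuracy regime $\rho<C_0$ when $q>\max\{2,p\}$.

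## References

[1] A. Nemirovski and D. Yudin, *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[2] Y. Nesterov and V. Spokoiny, "Random gradient-free minimization of convex functions," *Found. Comput. Math.*, 2017.

[3] Y. Nesterov, "Efficiency of coordinate descent methods on huge-scale optimization problems," *SIAM J. Optim.*, 2012.

[4] E. Gorbunov, P. Dvurechensky, and A. Gasnikov, "An accelerated method for derivative-free smooth stochastic convex optimization," *SIAM J. Optim.*, 2022.

[5] Y. Wang, S. Du, S. Balakrishnan, and A. Singh, "Stochastic zeroth-order optimization in high dimensions," *AISTATS*, 2018.

[6] H. Cai, D. McKenzie, W. Yin, and Z. Zhang, "Zeroth-order regularized optimization (ZORO): Approximately sparse gradients and adaptive sampling," arXiv:2003.13001.

[7] P. Yue, L. Yang, C. Fang, and Z. Lin, "Zeroth-order optimization with weak dimension dependency," *COLT*, 2023.

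[8] P. Kerger, "Closing the oracle-complexity gap in derivative-free convex optimization: A near-quadratic lower bound from exact function values," arXiv:2607.13335.

[9] H. Zhang, C. Zhang, Z. Qi, and Z. Lin, "Near-optimal lower bounds for randomized algorithms in exact value zeroth-order convex optimization," arXiv:2607.16558.

[10] W. Wu et al., "Near-optimal deterministic exact-value complexity for smooth convex optimization," arXiv:2609.18230.

[11] Y. Dorn, D. Dvinskikh, T. Loginov, O. Osmanov, A. Shestakov, N. Tupitsa, and A. Gasnikov, "Lower bounds for gradient-free convex optimization and convex-concave saddle-point problems," arXiv:2610.00345.

[12] P. Sharma, K. Xu, S. Liu, P.-Y. Chen, X. Lin, and P. K. Varshney, "Zeroth-order hybrid gradient descent: Towards a principled black-box optimization framework," arXiv:2012.11518.

[13] M. Monemizadeh and D. Woodruff, "1-pass relative-error $L_p$-sampling with applications," *SODA*, 2010.

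[14] P. Indyk and D. Woodruff, "Optimal approximations of the frequency moments of data streams," *STOC*, 2005.

[15] A. Gilbert, Y. Li, E. Porat, and M. Strauss, "Approximate sparse recovery: Optimizing time and measurements," *STOC*, 2010.

[16] Z. Allen-Zhu and L. Orecchia, "Linear coupling: An ultimate unification of gradient and mirror descent," *ITCS*, 2017.

[17] E. Price and D. Woodruff, "Lower bounds for adaptive sparse recovery," *SODA*, 2013.

[18] E. Arias-Castro, E. Candès, and M. Davenport, "On the fundamental limits of adaptive sensing," *IEEE Trans. Inf. Theory*, 2013.

[19] Y. T. Lee, A. Sidford, and S. Vempala, "Efficient convex optimization with membership oracles," *COLT*, 2018.

[20] A. Nemirovski and Y. Nesterov, "Optimal methods of smooth convex minimization," *USSR Comput. Math. Math. Phys.*, 1985.

[21] F. Orabona, "A modern introduction to online learning," arXiv:1912.13213.

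[22] B. Kashin, "Diameters of some finite-dimensional sets and classes of smooth functions," *Izv. Akad. Nauk SSSR Ser. Mat.*, 1977.

## Appendix A: The Descent Step

### A. Proof of Proposition III.1

Assume $g\ne0$. Call $i$ *large* if $g_i^2\ge\|g\|_2^2/(2d)$ and $|g_i|>4\omega$. Fix a large $i$, and let $j$ be the integer with
$$
\frac{g_i^2}{64\ell\|g\|_2^2}<2^{-j}\le\frac{g_i^2}{32\ell\|g\|_2^2}.
$$
Then $32\le2^j<128\ell d\le2^{2\ell+7}$. The sampler therefore selects this level with probability at least $1/(9\ell)$.

Condition on this level and on $\xi_i\ne0$. Given the level, the latter event has probability $2^{-j}$. Define $W_{b,t}=\sum_{i'\ne i}g_{i'}\xi^{b,t}_{i'}$. The entries of $\xi$ are independent and centered, so
$$
\mathbb E\sum_{b,t}W_{b,t}^2\le\ell\,2^{-j}\|g\|_2^2\le g_i^2/32 .
$$
By Markov's inequality, with probability at least $1/2$ every $|W_{b,t}|$ is at most $|g_i|/4$.

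On this event, (3) shows that for each bit the probe containing $i$ has $|D|>|g_i|/2$, while the other probe has $|D|<|g_i|/2$. Hence $I=i$, and
$$
\Pr(I=i)\ge\frac{g_i^2}{1152\,\ell^2\|g\|_2^2}.
$$

The coordinates that are not large contribute at most
$$
\frac{\|g\|_2^4}{2d}+16\omega^2\|g\|_2^2\le\frac12\|g\|_4^4+16\omega^2\|g\|_2^2
$$
to $\sum_ig_i^4$. Summing $g_i^2\Pr(I=i)$ over the large coordinates proves the claim. ∎

### B. Proof of Proposition III.2

Let $h\in\{h_1,h_2\}$ and $D=D(x,h)$. By (1), (3) and $\|h\|_q\ge1$, the step along $h$ decreases $f$ by at least
$$
\frac{2D\langle g,h\rangle-D^2}{2\|h\|_q^2}
=\frac{\langle g,h\rangle^2-(D-\langle g,h\rangle)^2}{2\|h\|_q^2}
\ge\frac{\langle g,h\rangle^2}{2\|h\|_q^2}-\frac{\omega^2}2 .
$$
For $h_2$, the right side has expectation $\|g\|_2^2/(2M)-\omega^2/2$ under either choice of distribution. For $h_1$, Proposition III.1 bounds its expectation below by $\|g\|_4^4/(2(48\ell)^2\|g\|_2^2)-\omega^2$. The larger decrease is at least the average of the two, which gives (4). ∎

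## Appendix B: Proof of Theorem IV.1

Write $g_k=\nabla f(x_k)$. The points $x_k,z_k$ are determined before the random choices of iteration $k$.

**Coupling.** Convexity and the definition of $x_k$ give
$$
k\delta(x_k)\le k\langle g_k,x_k-x^*\rangle,
$$
$$
A_{k-1}\big(\delta(x_k)-\delta(y_{k-1})\big)\le A_{k-1}\langle g_k,x_k-y_{k-1}\rangle=k\langle g_k,z_k-x_k\rangle .
$$
Add these inequalities. Using $A_{k-1}+k=A_k+k/2$ and (2), we obtain
$$
A_k\delta(y_k)-A_{k-1}\delta(y_{k-1})+A_k\big(f(x_k)-f(y_k)\big)+\tfrac k4\|g_k\|_{q^*}^2\le k\langle g_k,z_k-x^*\rangle. \tag{9}
$$
Since $A_k\ge k^2/4$ and $k\le T$, inequality (2) also gives
$$
\frac{A_k\|g_k\|_2^2}{4M}+\frac k8\|g_k\|_{q^*}^2
\ge\frac{k^2\|g_k\|_2^2}{16}\Big(\frac1M+\frac1{\Lambda T}\Big)
\ge\frac{k^2\|g_k\|_2^2}{16H}.
$$
Take expectations in (9), apply (4) conditionally on the past, and sum over $k$. As $A_0=0$,
$$
A_T\,\mathbb E\delta(y_T)\le\sum_{k=1}^T\mathbb E\big[k\langle g_k,z_k-x^*\rangle-B_k\big]+TA_T\omega^2, \tag{10}
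$$
where
$$
B_k=\frac{k^2\|g_k\|_2^2}{16H}+\frac{k^2\|g_k\|_4^4}{(192\ell)^2\|g_k\|_2^2}+\frac k8\|g_k\|_{q^*}^2 .
$$
We split $z_k-x^*=(z_k-u)-v-w$ and bound the three contributions.

**The part $u$.** The function $\psi\ge0$ is $1$-strongly convex with respect to $\|\cdot\|_{1+1/\ell}$, whose dual norm is $\|\cdot\|_{\ell+1}$. The standard regret bound for follow-the-regularized-leader [21, Ch. 7] gives, for every realization,
$$
\sum_kk\langle\hat g_k,z_k-u\rangle\le\frac{\psi(u)}\eta+\frac\eta2\sum_kk^2\|\hat g_k\|_{\ell+1}^2 .
$$
We have $\psi(u)\le\ell\|u\|_1^2/2$ and $\|\sigma_k\|_{\ell+1}\le2$. By (3), conditionally on the past,
$$
\|\mathbb E\hat g_k-g_k\|_\infty\le\omega,\qquad\mathbb E\|\hat g_k\|_{\ell+1}^2\le8(\|g_k\|_2^2+\omega^2).
$$
Now use $\|z_k-u\|_1\le2d$, $\sum_kk=2A_T$, $\eta=1/(128H)$ and $H\ge1$. This yields
$$
\sum_k\mathbb E\,k\langle g_k,z_k-u\rangle\le64\ell H\|u\|_1^2+\sum_k\frac{k^2\,\mathbb E\|g_k\|_2^2}{32H}+4d\omega A_T+TA_T\omega^2. \tag{11}
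$$

**The part $v$.** Hölder's inequality and two applications of AM–GM give
$$
\begin{aligned}
-k\langle g_k,v\rangle&\le\frac{k^2\|g_k\|_4^2}{576\,\ell\sqrt H}+144\,\ell\sqrt H\,\|v\|_{4/3}^2\\
&\le\frac{k^2\|g_k\|_2^2}{36H}+\frac{k^2\|g_k\|_4^4}{(192\ell)^2\|g_k\|_2^2}+144\,\ell\sqrt H\,\|v\|_{4/3}^2 .
\end{aligned} \tag{12}
$$

**The part $w$.** In the same way,
$$
-k\langle g_k,w\rangle\le\tfrac k8\|g_k\|_{q^*}^2+2k\|w\|_q^2. \tag{13}
$$

The terms involving $g_k$ on the right sides of (11)–(13) add up to at most $B_k$. Substituting in (10),
$$
A_T\,\mathbb E\delta(y_T)\le64\ell H\|u\|_1^2+144\,\ell T\sqrt H\,\|v\|_{4/3}^2+A_T\big(4\|w\|_q^2+4d\omega+2T\omega^2\big).
$$
Divide by $A_T\ge T^2/4$ and use $H/T^2=\Delta$. ∎

## Appendix C: The Sublinear Lower Bound

We first bound the correlation that adaptive measurements can achieve. The comparison between a zero and a nonzero coordinate follows [18].

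**Lemma C.1.** *Let $0<\pi\le1/2$ and $\gamma,\tau>0$. Let $\theta$ have independent entries, equal to $0$ with probability $1-\pi$ and to each of $\pm\gamma$ with probability $\pi/2$. Put $a=\theta+\tau Z$, where $Z\sim\mathcal N(0,I_d)$ is independent of $\theta$. Let $m\le d$. If a randomized algorithm makes $m-1$ adaptive exact linear measurements of $a$ and outputs a unit vector $X$, then*
$$
\mathbb E|\langle a,X\rangle|\le\sqrt m\,\Big(\tau+\frac{\gamma^2\sqrt{2\pi}}\tau\Big).
$$

*Proof.* Fix the seed of the algorithm. Use one more measurement to learn $\langle a,X\rangle$, and change the sign of $X$ so that this quantity is nonnegative.

By Gram–Schmidt, we may assume that the measurement directions $\phi_1,\dots,\phi_m$ are orthonormal. A redundant measurement is replaced by one in a new orthogonal direction. The vector $X$ lies in their span.

Each $\phi_t$ is determined by the earlier answers and is orthogonal to the earlier directions. Hence, given $\theta$ and those answers, $\langle Z,\phi_t\rangle$ is standard normal. In particular,
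$$
\mathbb E\langle Z,X\rangle\le\Big(\mathbb E\sum_t\langle Z,\phi_t\rangle^2\Big)^{1/2}=\sqrt m. \tag{14}
$$

Let $P_i^0,P_i^+,P_i^-$ be the joint laws of the transcript and $(\theta_j)_{j\ne i}$, given $\theta_i=0,\gamma,-\gamma$ respectively. The chain rule for relative entropy gives
$$
b_i:=\mathrm{KL}(P_i^0\,\|\,P_i^\pm)=\frac{\gamma^2}{2\tau^2}\,\mathbb E_i^0\sum_t\phi_{t,i}^2 .
$$
Since $\Pr(\theta_i=0)\ge1/2$, we have $\mathbb E_i^0Y\le2\mathbb EY$ for every nonnegative $Y$. Thus $\sum_ib_i\le m\gamma^2/\tau^2$.

For any laws $P,Q$, Cauchy–Schwarz and $\int(\sqrt{dP}-\sqrt{dQ})^2\le\mathrm{KL}(P\|Q)$ imply
$$
|\mathbb E_PY-\mathbb E_QY|\le\sqrt{2\,\mathrm{KL}(P\|Q)\,(\mathbb E_PY^2+\mathbb E_QY^2)} .
$$
Put $V_i^\pm=\mathbb E_i^0X_i^2+\mathbb E_i^\pm X_i^2$. Since $1-\pi\ge\pi$, we have $\frac\pi2(V_i^++V_i^-)\le\mathbb EX_i^2$, and so $\sum_{i,\pm}V_i^\pm\le2/\pi$. Comparing each $P_i^\pm$ with $P_i^0$ now gives
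$$
\begin{aligned}
\mathbb E\langle\theta,X\rangle
&=\frac{\pi\gamma}2\sum_i(\mathbb E_i^+X_i-\mathbb E_i^-X_i)
\le\frac{\pi\gamma}2\sum_{i,\pm}\sqrt{2b_iV_i^\pm}\\
&\le\frac{\pi\gamma}2\sqrt{\frac{4m\gamma^2}{\tau^2}\cdot\frac2\pi}
=\frac{\gamma^2\sqrt{2\pi m}}\tau .
\end{aligned}
$$
Together with (14), this proves the lemma. ∎

### A. Proof of Proposition V.1

Since $\sqrt{dK_0}\le d$, we may assume $N+1\le d$. Draw $a$ as in Lemma C.1, with
$$
\pi=\frac sd,\qquad\gamma=\frac{2\lambda}{\sqrt s},\qquad\tau^2=\frac1{400\,\ell\nu},\qquad\nu=\max\{\sqrt{dK_0},\ d^{2-2\beta}\}.
$$
Let $S$ be the support size of $\theta$. Each of the following failures has probability at most $0.02$.

- $S\notin[s/2,2s]$. This follows from Chebyshev's inequality and $s\ge200$.
- $\theta\ne0$ and $\tau\langle Z,\theta\rangle/\|\theta\|_2<-0.4$. This follows from $\tau\le1/20$.
- $\|Z\|_\infty^2>11\ell$. This follows from a union bound and $11\ell\ge2\ln(100d)$.

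Let $\mathcal E$ be the event that none occurs, so that $\Pr(\mathcal E)\ge0.94$.

**Admissibility.** On $\mathcal E$, the point $x^*=\theta/(\lambda\|\theta\|_2)$ satisfies $\|x^*\|_2\le1$ and
$$
\langle a,x^*\rangle\ge\frac{\gamma\sqrt S-0.4}\lambda\ge\sqrt2-0.4>1 .
$$
It is therefore a global minimizer of the convex function $f_a$ in (6), with value zero. Moreover,
$$
\|x^*\|_p^2=S^{2\alpha-1}/\lambda^2\le2s^{2\alpha-1}/\lambda^2=:R_0^2 .
$$

The first term of (6) is $\|a\|_{q^*}^2$-smooth in $\ell_q$. The second is half the squared distance to the Euclidean unit ball. It is $1$-smooth in $\ell_2$, and hence in $\ell_q$, because $q\le2$. On $\mathcal E$,
$$
\|\theta\|_{q^*}^2=\gamma^2S^{2-2\beta}\le8\lambda^2s^{1-2\beta},\qquad\tau^2\|Z\|_{q^*}^2\le11\ell\tau^2d^{2-2\beta}\le1 .
$$
Thus $f_a$ is $L_0$-smooth in $\ell_q$, with $L_0=16\lambda^2s^{1-2\beta}+3$. Condition (7) is exactly $\kappa\ge8L_0R_0^2$.

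**Reduction.** Run an optimal algorithm with parameters $L_0,R_0$ and accuracy $L_0R_0^2/\kappa\le1/8$. Each query can be answered from one linear measurement of $a$. With probability at least $0.94\cdot\frac23>0.6$, the output satisfies $f_a(\hat x)\le1/8$. In that case $\langle a,\hat x\rangle\ge1/2$ and $\|\hat x\|_2\le3/2$.

Set $X=\hat x/\|\hat x\|_2$, or $X=e_1$ if $\hat x=0$. Then $\mathbb E|\langle a,X\rangle|\ge0.6/3=0.2$. Lemma C.1 and $\tau^2\sqrt{dK_0}\le1$ give
$$
0.2\le\sqrt{N+1}\,\Big(\tau+\frac6{\tau\sqrt{dK_0}}\Big)\le\frac{7\sqrt{N+1}}{\tau\sqrt{dK_0}} .
$$
Hence $N+1\ge c\,dK_0/(\ell\nu)$. Finally, $dK_0/\nu=\min\{\sqrt{dK_0},\Lambda K_0\}$. ∎

## Appendix D: The Complexity Theorems

In both upper bounds we choose $\omega$ so that $4d\omega+2T\omega^2\le\varepsilon/6$. It then suffices to bound the first three terms of (5) by $\varepsilon/6$, since Markov's inequality gives success probability at least $2/3$.

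### A. Proof of Theorem V.2

**Upper bound.** Take $u=x^*$ and $v=w=0$. Since $\|x^*\|_1^2\le d^{2-2\alpha}$, the first term of (5) is at most $256\,\ell d^2\rho\,\varepsilon/T^2$. The choice $T=\lceil40d\sqrt{\ell\rho}\rceil$ suffices, and it uses at most $8\ell T$ queries.

**Lower bound.** We use two known results.

- *[11, Theorem 2.1].* In dimension $m$, for $p=q=2$ and $\kappa\ge32$, the complexity is at least $m\min\{m,\sqrt\kappa\}/4096$.
- *Kashin's theorem [22].* There is an absolute constant $c_1>0$ such that, for $m=\lfloor d/2\rfloor$, some $m\times d$ matrix $Q$ with orthonormal rows satisfies $\|Q^\top y\|_1\ge c_1\sqrt d\,\|y\|_2$ for all $y$.

We combine them by the transfer argument of [11, Theorem 3.1]. Comparing support functions shows that $Q([-1,1]^d)$ contains the Euclidean ball of radius $c_1\sqrt d$. The unit $\ell_p$ ball contains $d^{-\alpha}[-1,1]^d$, so its image contains the Euclidean ball of radius $c_1d^{1/2-\alpha}$. Also, $\|Qx\|_2^2\le(d/M)\|x\|_q^2$.

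Let $F$ be a convex function on $\mathbb R^m$ that is $(M/d)$-smooth in $\ell_2$ and has a minimizer of Euclidean norm at most $c_1d^{1/2-\alpha}$. Then $F\circ Q$ satisfies Assumptions 1 and 2 with $L=R=1$, and it has the same minimum value as $F$. An algorithm for $F\circ Q$ therefore minimizes $F$ with the same accuracy and number of queries.

The Euclidean problem has accuracy ratio $c_1^2\rho$. The first result now proves the claim, with $C_0=\max\{1,32/c_1^2\}$. ∎

### B. Proof of Theorem V.3

Throughout, $M=d$ and $\rho=\kappa d^{1-2\alpha}$.

**Upper bound.** Put $\kappa'=2^{15}\ell^2\kappa$ and $K'=K(\kappa')$. Order the entries of $x^*$ by decreasing magnitude. For each power of two $n\le d$, form a block from the entries with ranks in $[n,2n)$. There are at most $2\ell$ blocks.

The block indexed by $n$ has at most $n$ entries, each of magnitude at most $n^{-\alpha}$. Its squared $\ell_r$ norm is therefore at most $n^{2/r-2\alpha}$ for every $r\ge1$. By (8), at least one of the following holds:
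$$
n^{2-2\alpha}\le\frac{K'}{\kappa'},\qquad n^{3/2-2\alpha}\le\frac{\sqrt{K'}}{\kappa'},\qquad n^{2\beta-2\alpha}<\frac1{\kappa'} .
$$
Assign the block to $u$, $v$ or $w$ according to the first inequality that holds. Then $u\in\mathcal Z$, and the triangle inequality gives
$$
\|u\|_1^2\le\frac{4\ell^2K'}{\kappa'},\qquad\|v\|_{4/3}^2\le\frac{4\ell^2\sqrt{K'}}{\kappa'},\qquad\|w\|_q^2\le\frac{4\ell^2}{\kappa'} .
$$
Take $T=1+\lfloor\ell^2\Phi(\kappa')\rfloor$, so that $\Delta K'\le\ell^{-2}$. The first three terms of (5) then sum to at most
$$
4(256+576+4)\ell^2/\kappa'<\varepsilon/6 .
$$
The algorithm uses at most $8\ell T$ queries, as required.

**Lower bound.** Let $c_0\le1/C_0$ be a small absolute constant, and put $\kappa_0=c_0\kappa$ and $\rho_0=c_0\rho$. From (8), $K(\kappa_0)\le d\rho_0$, and hence $\Phi(\kappa_0)\le d\sqrt{\rho_0}\le d^2$.

If $\rho_0>1$, the claim follows from Theorem V.2. If $d<400$ or $K(\kappa_0)=0$, it is trivial for small enough $c$. Assume that none of these holds, and let $n$ attain the maximum in (8) for $\kappa_0$.

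We may assume $\kappa_0n^{1-2\alpha}\le1$. Otherwise, since $\kappa_0d^{1-2\alpha}\le1$, some $n'\in(n,d]$ satisfies $\kappa_0(n')^{1-2\alpha}=1$. This $n'$ is feasible because $2\beta\ge1$. Its objective value is $\kappa_0(n')^{2-2\alpha}\ge\kappa_0n^{2-2\alpha}$, so it is also a maximizer.

Set $\lambda^2=n^{2\alpha-1}/\kappa_0\ge1$, so that $K(\kappa_0)=n/\lambda^4$. Let $s$ be the point of $[200,d/2]$ closest to $n$. Then $1/2\le s/n\le200$. Using the feasibility of $n$, we get
$$
s^{2\alpha-2\beta}\le200^2\kappa_0,\qquad s^{2\alpha-1}/\lambda^2\le200\kappa_0,\qquad s/\lambda^4\ge K(\kappa_0)/2 .
$$
Thus (7) holds when $c_0$ is small enough, and Proposition V.1 gives $N+1\ge(c/\ell)\Phi(\kappa_0)$. This proves the two-sided bound. The final assertion of the theorem is proved next.

### C. Special Cases of Theorem V.3

Let $q\le2$ and $\kappa\ge1$.

*Regime 1.* If $\rho\ge1$, then $n=d$ is feasible and attains the general bound $K\le d\rho$. Since $K\ge d$, we have $\Phi=\sqrt{dK}=d\sqrt\rho$.

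If $\rho<1$, then $\alpha>1/2$, and two cases remain.

*Regime 2.* Suppose $\alpha\ge3/4$. The first expression in (8) is nondecreasing in $n$, and the second is nonincreasing. They meet at the feasible point $n=\kappa^{1/(2\alpha-1)}\le d$, where both equal $n$. Thus $K=\kappa^{p/(2-p)}$. If $p=q$, then $\Lambda\ge\sqrt d$, so $\Phi=\sqrt{dK}$.

*Regime 3.* Suppose $1/2<\alpha\le3/4$. Both expressions are nondecreasing, so the maximum is attained at the largest feasible point $\bar n$. There $\kappa\bar n^{1-2\alpha}\le1$, which gives $K=\kappa^2\bar n^{3-4\alpha}$. If $p=q$, then $\bar n=d$ and $\Phi=\min\{\kappa^2,\kappa\}\,d^{2-2\alpha}=\kappa d^{2-2\alpha}$.

For $q=2$, Regimes 2 and 3 both give $\Phi=K=\kappa^{p/(2-p)}$.

These formulas show that, on $\kappa\ge1$, the function $\Phi$ is continuous, at least $1$, and piecewise a power of $\kappa$ with exponents depending only on $p,q$. Replacing $\kappa$ by $c\kappa\ge1$ or by $C\ell^2\kappa$ therefore changes $\Phi$ by at most a polylogarithmic factor. Also, $N\ge1$ for $\kappa>2$, because the admissible functions $\frac12(x_1\pm1)^2$ have disjoint sets of $\varepsilon$-minimizers. Hence $N=\tilde\Theta(\Phi(\kappa))$ when $\kappa$ exceeds an absolute constant. Together with Theorem V.2 for $p=q>2$, this gives every rate in the last column of Table I. ∎
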